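\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zeroun}{\left]0,1\right[}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Argmin}{Argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
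\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Slow dynamics of under-relaxed periodic projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
On bounded time intervals, periodic projections with a small relaxation
parameter $\eps$ follow the gradient flow of the least-squares function.
We determine what they can do afterwards, in Euclidean spaces and when the
set $S$ of least-squares solutions is nonempty and bounded. Orbits issued
from $S$ follow, uniformly for all time, the gradient flow of a convex
function on $S$ whose oscillation is $O(\eps^2)$. Our main construction shows
that there is no other restriction: along any lacunary sequence of
parameters, every sequence of such functions is realized by three compact
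convex sets, with two additional dimensions. In particular, a single triple
of sets has every convex gradient flow on $S$ as a subsequential scaling
limit. The gradient structure is lost for general nonexpansive operators.
\end{abstract}

\section{Introduction}

Under-relaxation is a classical way to steer periodic projections onto
nonintersecting sets towards the least-squares solutions. When there is more
than one solution, the iterates may keep moving along the solution set long
after they have approached it. The purpose of this paper is to identify the
motions that can occur. We work in the following setting.

\begin{assumption}
\label{h:1}
$\HH$ is a Euclidean space, $m\geq 2$, and $I=\{1,\ldots,m\}$. For every
$i\in I$, $f_i\colon\HH\to\RR$ is a differentiable convex function with a
nonexpansive gradient, and $T_i=\Id-\nabla f_i$. We set
\begin{equation}
\label{e:R}
\begin{cases}
\Phi=\sum_{i\in I}f_i\\
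S=\Argmin\Phi\\
(\forall\eps\in\zeroun)\;\;
R^\eps=\big(\Id+\eps(T_m-\Id)\big)\circ\cdots\circ\big(\Id+\eps(T_1-\Id)\big),
\end{cases}
\end{equation}
and we suppose that $S$ is nonempty and bounded.
\end{assumption}

The main example is $f_i=d_{C_i}^2/2$, where $C_i$ is a nonempty closed convex
set. Then $T_i$ is the projection operator onto $C_i$ and $S$ is the set of
least-squares solutions.

Following the work of Censor, Eggermont, and Gordon on the affine case
\cite{Cens83}, De Pierro \cite{Depi01} conjectured that the limit of
$((R^\eps)^ky_0)_{k\in\NN}$ tends to a least-squares solution as $\eps\to0$.
This was confirmed for translates of regular subspaces of a Hilbert space in
\cite{Baus05}. Baillon, Combettes, and Cominetti \cite{Bail14} compared the
iteration with the solution of
\begin{equation}
\label{e:flow}
x'(t)=-\nabla\Phi(x(t)),\qquad x(0)=y_0,
\end{equation}
which converges to a point $x_\infty\in S$. (They use the average rather than
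the sum, so their time is $m$ times ours.) They proved that $(R^\eps)^ky_0$
is close to $x(k\eps)$ as long as $k\eps$ stays bounded
\cite[Proposition~3.3]{Bail14}. They deduced that the limit cycles shrink to
$x_\infty$ under the stability condition that $d_{\Fix R^\eps}\to0$ on $S$
\cite[Theorem~3.4]{Bail14}. This condition holds for two sets but can fail for
three \cite[Corollary~3.5 and Example~3.6]{Bail14}. Cominetti, Roshchina, and
Williamson \cite{Comi19} later disproved the conjecture, by means of three
compact convex sets in $\RR^3$ whose unique cycle oscillates along a segment
as $\eps\to0$. In these examples the iterates first approach $x_\infty$ and
must then travel to a cycle which may be far from it. Neither paper describes
this second stage.

In Section~\ref{s2} we show that, under Assumption~\ref{h:1} alone, the second
stage is again a convex gradient flow. There are a constant $\kappa$ and convex
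functions $\varphi_\eps\colon S\to[0,\kappa\eps^2]$, independent of $y_0$, whose
gradient flows $(U^{\varphi_\eps}_t)_{t\geq0}$ on $S$ satisfy
\begin{equation}
\label{e:exp}
\lim_{\eps\to0}\;\sup_{k\in\NN}\big\|(R^\eps)^ky_0-\big(x(k\eps)-x_\infty\big)
-U^{\varphi_\eps}_{k\eps}x_\infty\big\|=0.
\end{equation}
In Section~\ref{s3} we prove our main result, Theorem~\ref{t:real}, which is a
converse. Call a sequence $(\eps_n)_{n\in\NN}$ in $\zeroun$ \emph{lacunary} if
$\eps_{n+1}\leq\eps_n/2$ for every $n$. Given such a sequence, a nonempty compact
convex set $K\subset\RR^d$, and arbitrary lower semicontinuous convex functions
$\varphi_n\colon K\to[0,\kappa\eps_n^2]$, we construct three compact convex sets
in $\RR^{d+2}$ for which $S=K$ and the iterates of $R^{\eps_n}$ follow the flow
of $\varphi_n$ forever, with error $O(\eps_n)$. The two results characterize the
asymptotic dynamics along lacunary sequences. Every sequence of parameters
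tending to $0$ has a lacunary subsequence, but we do not characterize the
dependence of $\varphi_\eps$ on the continuous parameter $\eps$.

We then classify the scaling limits which are continuous at time $0$. No motion
along $S$ is visible within $o(\eps^{-3})$ sweeps, the flows of bounded convex
functions appear at the scale $\eps^{-3}$, and those of all convex functions
with dense domain appear at longer scales. We also construct one triple of sets
which produces all these flows along subsequences. Its limit cycles approach
$P_Fx_\infty$ along a subsequence, for every nonempty closed convex set
$F\subset S$.

Several ingredients come from earlier work. The planar configuration behind our
construction, made of two points and a disc, is that of \cite{Comi19}, and so is
the idea of letting different values of $\eps$ see different parts of the third
set. The link between projections onto an epigraph and proximal steps is studied
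in \cite{Baus16}. Translations by the difference vectors of a cycle are familiar
from the geometry conjecture \cite{Alwa21}. Shifted reference points are used
for incremental gradient methods in \cite{Mish20}, where the two terms of the
bound on function values in the convex case balance after about $\eps^{-3}$
sweeps. Slow drifts along manifolds of minimizers have been analyzed for
stochastic gradient methods under higher differentiability assumptions
\cite{Bene23,LiWa22}, and approximations by differential equations that are
uniform in time are known under strong convexity \cite{Breh24,Orvi19}. These
assumptions are not available here. We are not aware of an earlier realization
or classification result of the above type.

\medskip\noindent
{\bfseries Notation and background.}
We write $\scal{\cdot}{\cdot}$ for scalar products, $B(x;r)$ for closed balls,
and $d_C$ and $P_C$ for the distance to and the projection onto a closed convex
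set $C$. A function given on a closed convex set is extended by $+\infty$. For a
proper lower semicontinuous convex function $f$ on a Hilbert space,
$t\mapsto U^f_tz$ is the solution of $-x'\in\partial f(x)$ issued from
$z\in\overline{\dom}\,f$. We use the following standard facts.
\begin{itemize}
\item[(F1)] Suppose that $f$ has a minimizer $y$, let $z\in\dom f$, and set
$x(t)=U^f_tz$. Then $x$ is absolutely continuous on bounded intervals, $f\circ x$
is nonincreasing, and
\[
(\forall t\geq0)\quad\int_t^{+\infty}\|x'\|^2\leq f(x(t))-\min f
\quad\text{and}\quad 2t\big(f(x(t))-\min f\big)\leq\|z-y\|^2.
\]
In finite dimension, $x(t)$ converges to a minimizer $U^f_\infty z$
\cite[Chapitre~III]{Brez73}.
\item[(F2)] If $f$ has a Lipschitz gradient on a Euclidean space, every bounded
orbit has length at most its diameter times a constant which depends only on the
dimension \cite{Dani15,Mans91}.
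\item[(F3)] In a Euclidean space, let $(h_n)_{n\in\NN}$ be proper lower
semicontinuous convex functions which epi-converge to $f$, and let
$z_n\in\overline{\dom}\,h_n$ converge to $z\in\overline{\dom}\,f$. Then
$U^{h_n}_tz_n\to U^f_tz$ uniformly for $t$ in bounded intervals
(\cite[Theorem~3.66]{Atto84} and \cite[Th\'eor\`eme~3.16]{Brez73}).
\end{itemize}
For the elementary properties of epi-convergence, including its sequential
compactness, see \cite[Chapter~7]{Rock98}.

\section{Two-scale expansion of under-relaxed iterations}
\label{s2}

Assumption~\ref{h:1} is in force throughout this section. By the
Baillon--Haddad theorem \cite{Livre1},
\begin{equation}
\label{e:coco}
(\forall i\in I)(\forall(x,y)\in\HH^2)\quad
\scal{\nabla f_i(x)-\nabla f_i(y)}{x-y}\geq\|\nabla f_i(x)-\nabla f_i(y)\|^2.
\end{equation}
In particular, the operators $T_i$ and $R^\eps$ are nonexpansive. Summing
\eqref{e:coco} over $i$ with $x$ and $y$ in $S$, we see that $\nabla f_i$ has a
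constant value $u_i$ on $S$. These values satisfy $\sum_{i\in I}u_i=0$. We first
check that cycles exist.

\begin{proposition}
\label{p:exist}
For $\eps$ small enough, there exist points $z^\eps\in\Fix R^\eps$ such that
$d_S(z^\eps)\to0$ as $\eps\to0$.
\end{proposition}
\begin{proof}
Take $z\in S$ and a closed ball $B$ centered at $z$ whose interior contains $S$.
By \cite[Lemma~3.1]{Bail14}, $R^\eps x=x-\eps\nabla\Phi(x)+O(\eps^2)$ uniformly
on $B$. On the boundary of $B$, the quantity
$\scal{\nabla\Phi(x)}{x-z}\geq\Phi(x)-\min\Phi$ has a positive lower bound, so
$\scal{R^\eps x-x}{x-z}<0$ there for small $\eps$. Brouwer's theorem provides a
fixed point $z^\eps$ of $P_B\circ R^\eps$. As $R^\eps z^\eps-z^\eps$ belongs to
the normal cone to $B$ at $z^\eps$, this point is interior to $B$ and
$R^\eps z^\eps=z^\eps$. Finally $\nabla\Phi(z^\eps)=O(\eps)$, so every cluster
point of $z^\eps$ is in $S$.
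\end{proof}

From now on $\eps$ is small. Since $R^\eps$ has a fixed point, the limit
$R^\eps_\infty y_0=\lim_k(R^\eps)^ky_0$ exists for every $y_0\in\HH$
\cite[Proposition~2.2]{Bail14}. Consider the cycle $x^\eps_0=z^\eps$,
$x^\eps_i=x^\eps_{i-1}-\eps\nabla f_i(x^\eps_{i-1})$, and set
$c^\eps_i=x^\eps_{i-1}-x^\eps_0$ for $1\leq i\leq m+1$. Then
$c^\eps_1=c^\eps_{m+1}=0$ and, since $\|\nabla f_i-u_i\|\leq d_S$,
\begin{equation}
\label{e:c}
(\forall i\in I)\quad c^\eps_i=-\eps\sum_{j<i}u_j+o(\eps).
\end{equation}
We translate each function by the corresponding vector and define
\begin{equation}
\label{e:Psi}
\Psi_\eps\colon x\mapsto\sum_{i\in I}
\big(f_i(x+c^\eps_i)-\scal{u_i}{c^\eps_i}\big)-\min\Phi.
\end{equation}
The flow of this function, unlike that of $\Phi$, always approximates the
iteration for all time.

\begin{lemma}
\label{l:shadow}
For every $y_0\in\HH$ and $k\in\NN$,
$\|(R^\eps)^ky_0-U^{\Psi_\eps}_{k\eps}y_0\|\leq m\eps\|y_0-z^\eps\|$.
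\end{lemma}
\begin{proof}
Set $B_i\colon x\mapsto\nabla f_i(x+c^\eps_i)-\nabla f_i(x^\eps_{i-1})$. These
operators satisfy the inequality in \eqref{e:coco}, they vanish at $z^\eps$, and
their sum is $\nabla\Psi_\eps$ because $x^\eps_m=x^\eps_0$. Define
\[
w_{k,0}=(R^\eps)^ky_0,\qquad v_{k,i}=B_iw_{k,i-1},\qquad
w_{k,i}=w_{k,i-1}-\eps v_{k,i}\qquad(i\in I).
\]
Then $w_{k,i}+c^\eps_{i+1}=(\Id-\eps\nabla f_i)(w_{k,i-1}+c^\eps_i)$, and hence
$w_{k,m}=w_{k+1,0}$. Moreover \eqref{e:coco} gives
$\|w_{k,i}-z^\eps\|^2\leq\|w_{k,i-1}-z^\eps\|^2-\eps(2-\eps)\|v_{k,i}\|^2$, so
that
\begin{equation}
\label{e:energy}
\eps\sum_{k\in\NN}\sum_{i\in I}\|v_{k,i}\|^2\leq\|y_0-z^\eps\|^2.
\end{equation}
For $t\in[k\eps,(k+1)\eps]$, set $\psi(t)=w_{k,0}-(t-k\eps)\sum_jv_{k,j}$. The
vector $\psi(t)-w_{k,i-1}$ is a combination of $(v_{k,j})_{j\in I}$ with
coefficients in $[-\eps,\eps]$. Its squared norm is therefore at most
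$m\eps^2\sum_j\|v_{k,j}\|^2$. Now let $\xi(t)=U^{\Psi_\eps}_ty_0$ and
$\Delta_i=v_{k,i}-B_i\xi$. Using \eqref{e:coco} again, we obtain on
$\left]k\eps,(k+1)\eps\right[$
\begin{align*}
\frac{d}{dt}\|\psi-\xi\|^2
&=-2\sum_{i\in I}\scal{\Delta_i}{\psi-\xi}
\leq2\sum_{i\in I}\big(\|\Delta_i\|\,\|\psi-w_{k,i-1}\|-\|\Delta_i\|^2\big)\\
&\leq\frac12\sum_{i\in I}\|\psi-w_{k,i-1}\|^2
\leq m^2\eps^2\sum_{j\in I}\|v_{k,j}\|^2.
\end{align*}
It remains to integrate and to apply \eqref{e:energy}.
\end{proof}

The next step replaces $\Psi_\eps$ by a function on $S$. Restricting it to $S$
would ignore the small transverse adjustments of the orbit, so we minimize over
them instead.

\begin{lemma}
\label{l:reduce}
There exist $\kappa>0$ and continuous convex functions
$\varphi_\eps\colon S\to[0,\kappa\eps^2]$ such that
$\sup_{z\in S}\sup_{t\geq0}\|U^{\Psi_\eps}_tz-U^{\varphi_\eps}_tz\|\to0$ as
$\eps\to0$.
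\end{lemma}
\begin{proof}
For $z\in S$ and $x\in\HH$, we have
\[
0\leq f_i(x+c^\eps_i)-f_i(z)-\scal{u_i}{x+c^\eps_i-z}
\leq\tfrac12\|x+c^\eps_i-z\|^2.
\]
Summing over $i$ and using \eqref{e:c}, we find that $\Psi_\eps\geq0$ on $\HH$
and $\Psi_\eps\leq\beta\eps^2$ on $S$, for some $\beta>0$ independent of $\eps$.
Set
\[
L=\menge{x\in\HH}{\Psi_\eps(x)\leq\beta\eps^2}\quad\text{and}\quad
\delta=\eps+\sup d_S(L).
\]
As $\eps\to0$, $\Psi_\eps\to\Phi-\min\Phi$ uniformly on bounded sets. Hence, for
each $s>0$, $L$ eventually misses the compact set $\{d_S=s\}$. Since $L$ is
convex and contains $S$, it is compact for small $\eps$, and $\delta\to0$.

Place the origin in the relative interior of $S$, let $V$ be the span of $S$,
and fix $r>0$ such that $V\cap B(0;r)\subset S$. Set
$\Lambda=(1+\delta/r)^{-1}P_V$ and $\tau=\delta(1+r^{-1}\diam S)$. Since
$P_V(L)\subset S+(\delta/r)S=(1+\delta/r)S$, we have
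\begin{equation}
\label{e:Lambda}
(\forall x\in L)\quad\Lambda x\in S\quad\text{and}\quad
\|x-\Lambda x\|\leq d_V(x)+(\delta/r)\|\Lambda x\|\leq\tau.
\end{equation}
Now set $\mu=\eps^2/\tau^2$ and
\begin{equation}
\label{e:phi}
\varphi\colon\HH\to\RR\colon w\mapsto
\min_{x\in L}\Big(\Psi_\eps(x)+\frac\mu2\|\Lambda x-w\|^2\Big).
\end{equation}
This is a Moreau envelope of the proper lower semicontinuous convex function
$y\mapsto\inf\menge{\Psi_\eps(x)}{x\in L,\ \Lambda x=y}$. It is therefore convex,
with Lipschitz gradient $\nabla\varphi(w)=\mu(w-\Lambda\widehat x)$, where
$\widehat x$ is any minimizer in \eqref{e:phi}. If $w\in S$, the choice $x=w$
gives $0\leq\varphi(w)\leq\kappa\eps^2$, where $\kappa=\beta+1/2$. In turn
$\|\Lambda\widehat x-w\|\leq\sqrt{2\kappa}\,\tau$, and
\begin{equation}
\label{e:xhat}
\|\widehat x-w\|\leq(1+\sqrt{2\kappa})\tau.
\end{equation}
We let $\varphi_\eps$ be the restriction of $\varphi$ to $S$.

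Fix $z\in S$ and set $\xi(t)=U^{\Psi_\eps}_tz$ and $w(t)=U^\varphi_tz$. Then
$\xi$ stays in $L$. The equation $w'=\mu(\Lambda\widehat x-w)$, in which
$\Lambda\widehat x\in S$, shows by variation of constants that $w$ stays in $S$.
Hence $w(t)=U^{\varphi_\eps}_tz$. The monotonicity of $\nabla\Psi_\eps$ and the
optimality condition in \eqref{e:phi}, tested at $\xi\in L$, yield
\[
\scal{\nabla\Psi_\eps(\xi)}{\xi-\widehat x}\geq
\scal{\nabla\Psi_\eps(\widehat x)}{\xi-\widehat x}\geq
\scal{\nabla\varphi(w)}{\Lambda\xi-\Lambda\widehat x}.
\]
Since $\scal{\nabla\varphi(w)}{\Lambda\widehat x-w}\leq0$, we deduce from
\eqref{e:Lambda} and \eqref{e:xhat} that
\begin{align*}
\frac12\frac{d}{dt}\|\xi-w\|^2
&=\scal{\xi'}{\widehat x-w}-\scal{\nabla\Psi_\eps(\xi)}{\xi-\widehat x}
+\scal{\nabla\varphi(w)}{\xi-w}\\
&\leq\scal{\xi'}{\widehat x-w}+\scal{\nabla\varphi(w)}{\xi-\Lambda\xi}
+\scal{\nabla\varphi(w)}{\Lambda\widehat x-w}\\
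&\leq(1+\sqrt{2\kappa})\tau\|\xi'\|+\tau\|w'\|.
\end{align*}
By (F2), the lengths of $\xi$ and $w$ are bounded independently of $z$ and
$\eps$. Thus $\sup_{t\geq0}\|\xi(t)-w(t)\|^2=O(\tau)$ uniformly in $z$, and
$\tau\to0$.
\end{proof}

\begin{theorem}
\label{t:exp}
Suppose that Assumption~\ref{h:1} holds. Then there exist $\kappa>0$ and
continuous convex functions $\varphi_\eps\colon S\to[0,\kappa\eps^2]$ such that
\begin{equation}
\label{e:onS}
\lim_{\eps\to0}\;\sup_{z\in S}\;\sup_{k\in\NN}
\big\|(R^\eps)^kz-U^{\varphi_\eps}_{k\eps}z\big\|=0.
\end{equation}
Moreover, let $y_0\in\HH$, let $x$ be the solution of \eqref{e:flow}, and let
$x_\infty$ be its limit. Then \eqref{e:exp} holds and
$R^\eps_\infty y_0-U^{\varphi_\eps}_\infty x_\infty\to0$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Lemmas~\ref{l:shadow} and \ref{l:reduce} give \eqref{e:onS}. The other
assertions will follow from
\begin{equation}
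\label{e:layer}
\lim_{\eps\to0}\;\sup_{k\in\NN}
\big\|(R^\eps)^ky_0-(R^\eps)^kx_\infty-\big(x(k\eps)-x_\infty\big)\big\|=0.
\end{equation}
Fix $\delta>0$, and $\bar t>0$ such that $\|x(t)-x_\infty\|\leq\delta$ for
$t\geq\bar t$. Since $\|\nabla\Psi_\eps-\nabla\Phi\|\leq\sum_i\|c^\eps_i\|$,
monotonicity gives $\|U^{\Psi_\eps}_ty-U^\Phi_ty\|\leq t\sum_i\|c^\eps_i\|$ for
every $y\in\HH$. By Lemma~\ref{l:shadow}, the supremum in \eqref{e:layer}
restricted to $k\eps\leq\bar t+1$ therefore tends to $0$. Choose $k_0$ such that
$k_0\eps\in[\bar t,\bar t+1]$. For $k\geq k_0$, nonexpansiveness bounds the norm
in \eqref{e:layer} by
$\|(R^\eps)^{k_0}y_0-(R^\eps)^{k_0}x_\infty\|+\delta\leq2\delta+o(1)$. As
$\delta$ is arbitrary, \eqref{e:layer} follows.
\end{proof}

\section{Realization of slow flows by three convex sets}
\label{s3}

We now ask which functions $\varphi_\eps$ can occur in Theorem~\ref{t:exp}. A
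space $\GG$ will be identified with the subspace $\{0\}\times\GG$ of
$\RR^2\times\GG$. Given three closed convex sets, $S$ and $R^\eps$ are defined by
\eqref{e:R} with $f_i=d_{C_i}^2/2$.

\subsection{Prescribing the potentials}

Our construction turns each sweep into a relaxed proximal step. The following
estimate, in the spirit of \cite{Noch00}, compares such steps with the flow.

\begin{lemma}
\label{l:prox}
Let $K$ be a nonempty bounded closed convex subset of a real Hilbert space, let
$\varphi\colon K\to[0,M]$ be lower semicontinuous and convex, and let
$\eps\in\zeroun$. Suppose that $z_0\in K$ and that, for every $k\in\NN$,
\[
|\mu_k-1|\leq\eps^2/2,\qquad z_k-w_k\in\mu_k\partial\varphi(w_k),\qquad
z_{k+1}=z_k+\eps(w_k-z_k).
\]
Then $(\forall k\in\NN)$ $\|z_k-U^\varphi_{k\eps}z_0\|\leq\sqrt M+\eps\diam K$.
\end{lemma}
\begin{proof}
Set $x(t)=U^\varphi_tz_0$, $t_k=\eps\sum_{j<k}\mu_j$, and
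$v_k=(z_k-w_k)/\mu_k$. On $[t_k,t_{k+1}]$, let $\psi(t)=z_k-(t-t_k)v_k$. Then
$\psi(t_{k+1})=z_{k+1}$, and $\psi(t)=w_k+\sigma v_k$ with
$\sigma=\mu_k-(t-t_k)\in[0,2]$. By monotonicity of $\partial\varphi$, we have
almost everywhere
\[
\frac{d}{dt}\|\psi-x\|^2=-2\scal{v_k+x'}{w_k-x}-2\sigma\scal{v_k+x'}{v_k}
\leq\frac\sigma2\|x'\|^2\leq\|x'\|^2.
\]
Hence (F1) gives $\|z_k-x(t_k)\|^2\leq M$. Now let $k\geq1$ and
$t=\min\{t_k,k\eps\}$. Then $t\geq k\eps/2$ and $|t_k-k\eps|\leq k\eps^3/2$.
By Cauchy--Schwarz and (F1),
\[
\|x(t_k)-x(k\eps)\|^2\leq|t_k-k\eps|\int_t^{+\infty}\|x'\|^2
\leq\frac{k\eps^3}{2}\,\frac{(\diam K)^2}{2t}\leq\eps^2(\diam K)^2.\qedhere
\]
\end{proof}

Our main theorem does not require finite dimension.

\begin{theorem}
\label{t:real}
Let $K$ be a nonempty bounded closed convex subset of a real Hilbert space $\GG$,
let $\kappa>0$, and let $(\eps_n)_{n\in\NN}$ be lacunary. For every $n\in\NN$, let
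$\varphi_n\colon K\to[0,\kappa\eps_n^2]$ be lower semicontinuous and convex. Then
there exist nonempty bounded closed convex sets $C_1$, $C_2$, $C_3$ in
$\RR^2\times\GG$ such that $S=K$ and
\begin{equation}
\label{e:real}
(\forall n\in\NN)(\forall k\in\NN)(\forall z\in K)\quad
\big\|(R^{\eps_n})^kz-U^{\varphi_n}_{k\eps_n}z\big\|
\leq\chi\,(\sqrt\kappa+\diam K)\,\eps_n,
\end{equation}
where $\chi$ is an absolute constant.
\end{theorem}
\begin{proof}
Set $\rho=10\sqrt\kappa$, $a=(-2\rho,2\rho)$, $b=(2\rho,2\rho)$, and
$\overline p=(0,5\rho/3)$. We construct sets for which
$S=\{\overline p\}\times K$. The theorem then follows upon translating them by
$(-\overline p,0)$.

\smallskip\noindent\emph{The sets.}
For $\eps\in[0,1]$, define
\begin{equation}
\label{e:q}
q(\eps)=\frac{(1-\eps)a+b}{2-\eps}=2\rho\Big(\frac{\eps}{2-\eps},1\Big),\quad
\nu(\eps)=\frac{q(\eps)}{\|q(\eps)\|},\quad
\gamma(\eps)=\frac{(2-\eps)(\|q(\eps)\|-\rho)}{3-3\eps+\eps^2}.
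\end{equation}
Since $\gamma(\eps)\geq2\rho/3$, the functions $g_n=\varphi_n/\gamma(\eps_n)$
satisfy $0\leq g_n\leq3\rho\eps_n^2/200\leq\rho\eps_n^2/64$ on $K$. We take
\begin{equation}
\label{e:sets}
\begin{cases}
C_1=\{a\}\times K\\
C_2=\{b\}\times K\\
C_3=\menge{(p,z)\in B(0;\rho)\times K}
{(\forall j\in\NN)\;\;\scal{\nu(\eps_j)}{p}+g_j(z)\leq\rho}.
\end{cases}
\end{equation}
The constraints defining $C_3$ do not interfere with one another. Indeed, the
angle $\arctan(\eps/(2-\eps))$ between $\nu(0)$ and $\nu(\eps)$ lies in
$[0,\pi/4]$ and has derivative $2/((2-\eps)^2+\eps^2)\geq1/2$. If $\eps=0$, or if
$\eps=\eps_n$ with $n\neq j$, then $|\eps-\eps_j|\geq\eps_j/2$, so the angle
between $\nu(\eps)$ and $\nu(\eps_j)$ is at least $\eps_j/4$. As
$1-\cos\theta\geq\theta^2/4$ on $[0,1]$, we obtain
$\scal{\nu(\eps_j)}{s\nu(\eps)}\leq\rho-\rho\eps_j^2/64$ for every
$s\in[0,\rho]$. Consequently,
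\begin{equation}
\label{e:in}
(\forall z\in K)(\forall n\in\NN)\quad(\rho\nu(0),z)\in C_3\quad\text{and}\quad
\big((\rho-g_n(z))\nu(\eps_n),z\big)\in C_3.
\end{equation}
Next, observe that
\[
\Phi(p,z)\geq\tfrac12\|p-a\|^2+\tfrac12\|p-b\|^2
+\tfrac12d^2_{B(0;\rho)}(p)+d_K^2(z).
\]
The right-hand side is minimal exactly on $\{\overline p\}\times K$, and
\eqref{e:in} shows that equality holds on this set. Thus
$S=\{\overline p\}\times K$.

\smallskip\noindent\emph{The iterates.}
Fix $n$ and write $\eps$, $q$, $\nu$, $\gamma$, $g$ for the corresponding objects.
Set $\omega=\rho\eps^2/64$ and $r=\rho+(1-\eps)\gamma$. On $\RR^2\times K$, the
first two steps of a sweep act by
\begin{equation}
\label{e:two}
(p,z)\mapsto\big(q+(1-\eps)^2(p-q),z\big).
\end{equation}
The definition of $\gamma$ reads
$(1-(1-\eps)^3)\gamma=(1-(1-\eps)^2)(\|q\|-\rho)$. This says precisely that
\eqref{e:two} sends $(r\nu,z)$ to $((\rho+\gamma)\nu,z)$. Let $z_0\in K$. We claim
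that
\begin{equation}
\label{e:ind}
(\forall k\in\NN)\quad(R^\eps)^k(r\nu,z_0)=\big((r-e_k)\nu,z_k\big),
\quad\text{where}\quad e_k\in[0,\omega]\quad\text{and}\quad z_k\in K.
\end{equation}
This is true for $k=0$. If it is true for $k$, the next two steps lead to
$(s\nu,z_k)$, where $s=\rho+\gamma-(1-\eps)^2e_k>\rho$. Consider the closed convex
set
\[
E=\menge{(p,w)\in\RR^2\times K}{\scal{\nu}{p}+g(w)\leq\rho}\supset C_3.
\]
For fixed $w\in K$, the admissible point $p$ nearest to $s\nu$ is
$(\rho-g(w))\nu$. Hence $P_E(s\nu,z_k)=((\rho-g(w_k))\nu,w_k)$ for some $w_k\in K$.
By \eqref{e:in}, this point lies in $C_3$, so it is also $P_{C_3}(s\nu,z_k)$. The
third step therefore gives
\[
e_{k+1}=(1-\eps)^3e_k+\eps g(w_k)\in[0,\omega]\quad\text{and}\quad
z_{k+1}=z_k+\eps(w_k-z_k)\in K,
\]
which proves \eqref{e:ind}.

\smallskip\noindent\emph{Comparison with the flow.}
Set $\lambda_k=s-\rho+g(w_k)=\gamma-(1-\eps)^2e_k+g(w_k)$. Testing the variational
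inequality for $P_E(s\nu,z_k)$ at the points $((\rho-g(w))\nu,w)$, we get
\[
(\forall w\in K)\quad\scal{z_k-w_k}{w-w_k}\leq\lambda_k\big(g(w)-g(w_k)\big).
\]
In other words $z_k-w_k\in\mu_k\partial\varphi_n(w_k)$, where
$\mu_k=\lambda_k/\gamma$ satisfies $|\mu_k-1|\leq\omega/\gamma\leq\eps^2/2$.
Lemma~\ref{l:prox}, \eqref{e:ind}, and the nonexpansiveness of $R^\eps$ now yield
\[
\big\|(R^\eps)^k(\overline p,z_0)-(\overline p,U^{\varphi_n}_{k\eps}z_0)\big\|
\leq2\|r\nu-\overline p\|+\omega+(\sqrt\kappa+\diam K)\eps.
\]
Finally, $\eps\mapsto\rho^{-1}(\rho+(1-\eps)\gamma(\eps))\nu(\eps)$ is a smooth
function on $[0,1]$ which does not depend on the data and equals
$\overline p/\rho$ at $0$. Hence $\|r\nu-\overline p\|$ is at most an absolute
constant times $\rho\eps$, and \eqref{e:real} follows.
\end{proof}

Together with Theorem~\ref{t:exp}, this gives the announced characterization. From
now on, $K$ is a nonempty compact convex subset of a Euclidean space $\GG$ and
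$(\eps_n)_{n\in\NN}$ is lacunary. By a \emph{system over $K$} we mean a family of
functions which satisfies Assumption~\ref{h:1}, on a Euclidean space containing
$\GG$, with $S=K$.

\begin{corollary}
\label{c:char}
Let $(V_{n,k})_{(n,k)\in\NN^2}$ be maps from $K$ to $K$. Then the following are
equivalent.
\begin{enumerate}
\item\label{c:i}
For some system over $K$,
$\sup_{z\in K}\sup_{k\in\NN}\|(R^{\eps_n})^kz-V_{n,k}z\|\to0$.
\item\label{c:ii}
Property \ref{c:i} holds for the projections onto three compact convex subsets of
$\RR^2\times\GG$.
\item\label{c:iii}
There exist $\kappa>0$ and lower semicontinuous convex functions
$\varphi_n\colon K\to[0,\kappa\eps_n^2]$ such that
$\sup_{z\in K}\sup_{k\in\NN}\|U^{\varphi_n}_{k\eps_n}z-V_{n,k}z\|\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{t:exp} gives \ref{c:i}$\Rightarrow$\ref{c:iii}, Theorem~\ref{t:real}
gives \ref{c:iii}$\Rightarrow$\ref{c:ii}, and \ref{c:ii} is a special case of
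\ref{c:i}.
\end{proof}

\begin{remark}
Two sets would not suffice. For two projection operators, the proof of
\cite[Corollary~3.5]{Bail14} shows that $d_{\Fix R^\eps}(z)=O(\eps)$ for $z\in S$.
The whole orbit of $z$ then remains within $O(\eps)$ of $z$.
\end{remark}

\subsection{Scaling limits}

Let us take $N_n>0$ sweeps as the unit of time. For
$\varphi_n\colon K\to[0,\kappa\eps_n^2]$, (F1) gives
\begin{equation}
\label{e:holder}
(\forall z\in K)(\forall s\geq0)(\forall t\geq0)\quad
\|U^{\varphi_n}_sz-U^{\varphi_n}_tz\|^2\leq\kappa\eps_n^2|s-t|.
\end{equation}
Hence, both in Theorem~\ref{t:exp} (with $\varphi_n=\varphi_{\eps_n}$) and in
Theorem~\ref{t:real},
\begin{equation}
\label{e:scaled}
\sup_{z\in K}\;\sup_{t\geq0}
\big\|(R^{\eps_n})^{\lfloor tN_n\rfloor}z-U^{h_n}_tz\big\|\to0,
\quad\text{where}\quad h_n=\eps_nN_n\varphi_n.
\end{equation}

\begin{corollary}
\label{c:scale}
Suppose that $\eps_n^3N_n\to\ell\in[0,+\infty]$. Let $(V_t)_{t>0}$ be maps from $K$
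to $K$ such that $(\forall z\in K)$ $V_tz\to z$ as $t\to0$. There exists a system
over $K$ such that
\begin{equation}
\label{e:V}
(\forall t>0)(\forall z\in K)\quad(R^{\eps_n})^{\lfloor tN_n\rfloor}z\to V_tz
\end{equation}
if and only if $(V_t)_{t>0}=(U^f_t)_{t>0}$ for a lower semicontinuous convex
function $f\colon K\to[0,+\infty]$ which is
\begin{enumerate}
\item zero, if $\ell=0$;
\item bounded, if $0<\ell<+\infty$;
\item finite on a dense subset of $K$, if $\ell=+\infty$.
\end{enumerate}
In each case, three compact convex subsets of $\RR^2\times\GG$ suffice.
\end{corollary}
\begin{proof}
Suppose that \eqref{e:V} holds, and normalize the functions of Theorem~\ref{t:exp}
so that $\min\varphi_n=0$. A subsequence of $(h_n)_{n\in\NN}$ epi-converges to a
lower semicontinuous convex function $f\geq0$ with $\dom f\subset K$, and
$f\leq\kappa\ell$ on $K$. By \eqref{e:scaled} and (F1), along this subsequence,
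\[
(\forall t>0)(\forall z\in K)\quad
f(V_tz)\leq\varliminf h_n(U^{h_n}_tz)\leq\frac{(\diam K)^2}{2t}.
\]
Since $V_tz\to z$ as $t\to0$, the domain of $f$ is dense in $K$. Now (F3) gives
$V_t=U^f_t$.

Conversely, we may assume that $\min f=0$. If $\ell<+\infty$, set $h_n=f$. If
$\ell=+\infty$, set
\[
(\forall z\in K)\quad h_n(z)=\min_{y\in K}\big(f(y)+\eps_n^3N_n\|z-y\|\big).
\]
These Lipschitz envelopes epi-converge to $f$ and are at most
$\eps_n^3N_n\diam K$. In all cases $\varphi_n=h_n/(\eps_nN_n)$ satisfies the
hypotheses of Theorem~\ref{t:real} for some $\kappa$. We conclude by
\eqref{e:scaled} and (F3).
\end{proof}

\begin{remark}
Under Assumption~\ref{h:1}, \eqref{e:exp} and the estimate \eqref{e:holder} extend
the approximation of $(R^\eps)^ky_0$ by $x(k\eps)$ in
\cite[Proposition~3.3]{Bail14} from bounded times to times $k\eps=o(\eps^{-2})$.
Corollary~\ref{c:scale}, with $N_n=\eps_n^{-3}$ and $f$ nonconstant, shows that it
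does not extend to any positive multiple of $\eps^{-2}$, even for three compact
convex sets in $\RR^3$.
\end{remark}

The sets need not depend on the flow to be produced.

\begin{theorem}
\label{t:univ}
Suppose that $\eps_n^3N_n\to+\infty$. Then there exist three compact convex subsets
of $\RR^2\times\GG$ for which $S=K$ and the following hold.
\begin{enumerate}
\item\label{u:i}
For every proper lower semicontinuous convex function $f$ on $K$, there is a
subsequence along which $(R^{\eps_n})^{\lfloor tN_n\rfloor}z\to U^f_tz$ for every
$z\in\overline{\dom}\,f$, uniformly for $t$ in bounded intervals.
\item\label{u:ii}
For every nonempty closed convex set $F\subset K$, there is a subsequence along
which $R^{\eps_n}_\infty y_0\to P_F(U^\Phi_\infty y_0)$ for every
$y_0\in\RR^2\times\GG$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a basis of $\GG$ and a countable dense subset $K_0$ of $K$. Consider the
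countable family of functions on $K$ of the following two types: maxima of $0$ and
finitely many affine functions with rational coefficients, and functions $d_Q^2/2$,
where $Q$ is the convex hull of a nonempty finite subset of $K_0$. Let
$(\psi_j)_{j\in\NN}$ list each of them infinitely often, and choose
$n_0<n_1<\cdots$ such that $\max_K\psi_j\leq\eps_{n_j}^3N_{n_j}$. We apply
Theorem~\ref{t:real} with $\kappa=1$, $\varphi_{n_j}=\psi_j/(\eps_{n_j}N_{n_j})$, and
$\varphi_n=0$ for all other indices.

\ref{u:i}: We may assume that $f\geq0$. As $K$ is bounded, $f$ is the supremum on
$K$ of the rational affine functions which minorize it there. Thus a subsequence of
$(\psi_j)_{j\in\NN}$ increases pointwise to $f$, and hence epi-converges to it. The
claim follows from \eqref{e:scaled} and (F3).

\ref{u:ii}: Letting $k\to+\infty$ in \eqref{e:layer} and \eqref{e:real}, we obtain
$R^{\eps_n}_\infty y_0-U^{\varphi_n}_\infty U^\Phi_\infty y_0\to0$. The flow of
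$d_Q^2/2$ moves each $z\in K$ along a segment towards $P_Qz$. Hence
$U^{\varphi_{n_j}}_\infty=P_Q$ on $K$ when $\psi_j=d_Q^2/2$. It remains to select a
subsequence along which these sets $Q$ tend to $F$ in the Hausdorff metric, since
then $P_Q\to P_F$ pointwise.
\end{proof}

For one prescribed flow, and a time scale $\eps^{-\alpha}$ with $\alpha>3$, no
sequence needs to be extracted. To see this, we use a continuum of constraints.

\begin{theorem}
\label{t:full}
Let $f$ be a proper lower semicontinuous convex function on $K$ and let $\alpha>3$.
Then there exist three compact convex subsets of $\RR^2\times\GG$ such that $S=K$
and, for every $z\in\overline{\dom}\,f$,
$(R^\eps)^{\lfloor t\eps^{-\alpha}\rfloor}z\to U^f_tz$ as $\eps\to0$, uniformly for
$t$ in bounded intervals.
\end{theorem}
\begin{proof}
Assume that $\min f=0$ and set $\beta=\alpha-1>2$. Take $a$, $b$, $\overline p$,
$C_1$, and $C_2$ as in the proof of Theorem~\ref{t:real}, with $\rho=1$. Set
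$\nu_\theta=(\sin\theta,\cos\theta)$ and, for $\theta>0$ and $z\in K$,
\[
h_\theta(z)=\min_{y\in K}\big(f(y)+\theta^{1-\beta/2}\|z-y\|\big)
\quad\text{and}\quad g_\theta(z)=\tfrac32(2\theta)^\beta h_\theta(z).
\]
Then $0\leq h_\theta\leq f$, $h_\theta$ epi-converges to $f$ as $\theta\to0$, and
$\max_Kg_\theta=O(\theta^{1+\beta/2})=o(\theta^2)$. Choose
$\theta_0\in\left]0,1\right]$ such that $g_\theta\leq\theta^2/16$ on $K$ for
$\theta\leq\theta_0$, and define
\[
C_3=\menge{(p,z)\in B(0;1)\times K}
{(\forall\vartheta\in\left]0,\theta_0\right])\;\;
\scal{\nu_\vartheta}{p}+g_\vartheta(z)\leq1}.
\]
This set contains $\{\nu_0\}\times K$, so $S=\{\overline p\}\times K$ as before.

We compute the function \eqref{e:Psi}. Each step multiplies the distance to
$\RR^2\times K$ by at most $1-\eps$. Cycles therefore lie in this set, and
$c^\eps_2$ and $c^\eps_3$ may be regarded as vectors of $\RR^2$. Set
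$q=(a+b)/2+c^\eps_3-c^\eps_2/2$. By \eqref{e:c}, $q=(\eps+o(\eps),2+o(1))$. Hence
$q=(1+r)\nu_\theta$, where $r\to1$ and $2\theta/\eps\to1$ as $\eps\to0$. Up to an
additive constant, $\Psi_\eps(\cdot-c^\eps_3)$ is equal to
\[
H_\eps\colon(p,z)\mapsto\|p-q\|^2+d_K^2(z)+\tfrac12d_{C_3}^2(p,z)-r^2/3,
\]
and $H_\eps\to\Phi-\min\Phi$ uniformly on bounded sets. We claim that
$\eps^{-\beta}H_\eps$ epi-converges to the function which equals $f(z)$ at the
points $(\overline p,z)$ and $+\infty$ elsewhere. We shall use the identity
\begin{equation}
\label{e:id}
\|p-q\|^2+\tfrac12\|p-p'\|^2=\tfrac13\|q-p'\|^2+\tfrac32\|p-(2q+p')/3\|^2.
\end{equation}

\smallskip\noindent\emph{Lower bound.}
Let $(p',z')=P_{C_3}(p,z)$. For small $\eps$, we have
$\|q-p'\|\geq\scal{\nu_\theta}{q-p'}\geq r+g_\theta(z')$, and \eqref{e:id} gives
\[
H_\eps(p,z)\geq r(2\theta)^\beta h_\theta(z')+\tfrac12\|z-z'\|^2.
\]
Suppose that, along a sequence $\eps\to0$, $(p_\eps,z_\eps)\to(p,z)$ and
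$\eps^{-\beta}H_\eps(p_\eps,z_\eps)$ is bounded. Then $(p,z)\in S$, so
$p=\overline p$. Moreover $z'_\eps\to z$, and therefore
$\varliminf\eps^{-\beta}H_\eps(p_\eps,z_\eps)\geq\varliminf h_\theta(z'_\eps)\geq f(z)$.

\smallskip\noindent\emph{Upper bound.}
Fix $z\in\dom f$ and $\delta\in\zeroun$. Set
$s=\frac32(2(1+\delta)\theta)^\beta f(z)$ and $p'=(1-s)\nu_\theta$. For small $\eps$,
we have $s\leq1$ and $(p',z)\in C_3$. Indeed, let
$\vartheta\in\left]0,\theta_0\right]$.
\begin{itemize}
\item If $\vartheta\leq(1+\delta)\theta$, then $g_\vartheta(z)\leq s$.
\item If $(1+\delta)\theta<\vartheta<2\theta$, then
$g_\vartheta(z)\leq\frac32(4\theta)^\beta f(z)\leq\delta^2\theta^2/4
\leq1-\cos(\vartheta-\theta)$ for small $\eps$.
\item If $\vartheta\geq2\theta$, then
$g_\vartheta(z)\leq\vartheta^2/16\leq1-\cos(\vartheta-\theta)$.
\end{itemize}
In each case $\scal{\nu_\vartheta}{p'}+g_\vartheta(z)\leq1$. The points
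$p_\eps=(2q+p')/3$ tend to $\overline p$ and, by \eqref{e:id},
\[
\eps^{-\beta}H_\eps(p_\eps,z)\leq\eps^{-\beta}\,\frac{(r+s)^2-r^2}{3}
\to(1+\delta)^\beta f(z).
\]
As $\delta$ is arbitrary, the claim is proved.

By Lemma~\ref{l:shadow} and \eqref{e:c}, we have, uniformly in $k$,
\[
(R^\eps)^k(\overline p,z)=U^{\eps^{-\beta}H_\eps}_{k\eps^\alpha}
(\overline p+c^\eps_3,z)+O(\eps).
\]
We conclude by applying (F3) and translating the sets by $(-\overline p,0)$.
\end{proof}

\subsection{Operators which are not of gradient type}

The approximation result of \cite{Bail14} holds for arbitrary nonexpansive
operators. Our last example shows that Theorem~\ref{t:exp} does not extend to that
setting, even for two operators in $\RR^3$.

\begin{example}
Let $\HH=\RR\times\mathbb C$, let $K$ be the closed unit disc of $\mathbb C$, and set
$\zeta\colon\xi\mapsto\exp((2\mathrm i\xi^3-\xi^4)/36)$. Define
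\[
T_1\colon(\xi,z)\mapsto(-1,z)\quad\text{and}\quad
T_2\colon(\xi,z)\mapsto\big(1,\zeta(\xi)P_Kz\big).
\]
Since $8\xi^2\leq18+\xi^4$, we have
\[
|\zeta(\xi)|^2+|\zeta'(\xi)|^2
=e^{-\xi^4/18}\Big(1+\frac{\xi^4}{36}+\frac{\xi^6}{81}\Big)
\leq e^{-\xi^4/18}\Big(1+\frac{\xi^4}{18}+\frac{\xi^8}{648}\Big)\leq1.
\]
Thus the derivative of $(\xi,z)\mapsto\zeta(\xi)z$ has norm at most $1$ on
$\RR\times K$, and both operators are nonexpansive. The fixed point set of their
average is $S=\{0\}\times K$. Now let $\sigma=\eps/(2-\eps)$ and $z\in K$. The first
step of a sweep sends $(\sigma,z)$ to $(-\sigma,z)$, and
\[
R^\eps(\sigma,z)=(\sigma,\lambda z),\quad\text{where}\quad
\lambda=1-\eps+\eps\zeta(-\sigma)=1-\frac{\mathrm i\eps^4}{144}+O(\eps^5)
\quad\text{and}\quad|\lambda|\leq1.
\]
By nonexpansiveness, for every $t\geq0$,
\[
(R^\eps)^{\lfloor144t\eps^{-4}\rfloor}(0,z)\to(0,e^{-\mathrm it}z)
\quad\text{as}\quad\eps\to0.
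\]
The slow motion is a rotation, which visits $z$, $-z$, and $z$ in this order. On the
other hand, the subgradient inequality shows that every orbit $x$ of a convex
gradient flow satisfies $\|x(t_2)-x(t_3)\|\leq\|x(t_1)-x(t_3)\|$ whenever
$t_1\leq t_2\leq t_3$. Hence \eqref{e:onS} fails for every choice of the convex
functions $\varphi_\eps$. Replacing $T_i$ by $(\Id+T_i)/2$ only halves $\eps$, so it
fails for firmly nonexpansive operators as well.
\end{example}

\end{document}
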